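# Learning Normal DAG-Faithful Belief Networks: A Chain Rule Based Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Bell and Liu showed that their three-phase algorithm recovers the structure of a belief network on $N$ discrete variables with $O(N^4)$ conditional independence (CI) tests, provided that the tests are exact and the model is *normal DAG-faithful*. We give a short proof of this theorem for the unchanged algorithm. The chain rule for mutual information shows that a normal DAG-faithful network has no cycle, even when directions are ignored. One test therefore removes each false edge, and the search for separating sets needs no correctness analysis. We also prove the theorem under the weaker assumption that opening more paths never lowers mutual information. In that case every connected component of the network is a tree or a complete graph.

## 1 Introduction

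A belief network describes a joint distribution by a directed acyclic graph (DAG). Methods for learning the graph either optimize a score or test conditional independence. If faithfulness is the only assumption, a method based on yes-or-no tests needs exponentially many of them in the worst case [Franquesa Monés *et al.*, 2026].

The algorithm of [Cheng *et al.*, 1997] extends the tree construction of [Chow and Liu, 1968] and uses the numerical values of conditional mutual information. Its guarantee assumes exact tests and *normal DAG-faithfulness*: opening more paths between two multiply connected nodes increases their mutual information. The original proof follows a greedy search through a sequence of condition-sets. It shows that the search starts with all long paths closed, never reopens a path, and eventually discards all common descendants. The journal version [Cheng *et al.*, 2002] works with a related assumption, *monotone DAG-faithfulness*.

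The closest work to ours is [Chickering and Meek, 2006]. It shows that monotone DAG-faithfulness restricts the graph so severely that $O(N^2)$ tests suffice to learn it. We take from that work the idea of using the chain rule to turn an assumption about information into a restriction on the graph. Its result does not give the original theorem, because the monotone assumption excludes models that the original theorem covers, including $x\to y\to z$.

Our proof has two advantages. First, it replaces the analysis of the greedy search by one comparison of mutual informations along a single arc. Secondly, the same comparison handles the non-strict reading of the assumption, which includes both the original and the monotone versions. No lemma of the earlier papers is used.

Section 2 gives the background. Section 3 states the algorithm, proves it correct and counts its tests. Section 4 extends the proof to the non-strict reading, and Section 5 compares it with earlier work.

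## 2 A Chain Rule Based Approach

Let $D$ be a DAG on $N$ nodes, with a fixed topological order. Its *skeleton* is its underlying undirected graph. Paths and cycles are simple and are taken in the skeleton. A node is not its own descendant. We write $C+v$ for $C\cup\{v\}$ and $C-v$ for $C\setminus\{v\}$.

An interior node of a path is a *collider* if both of its arcs on the path point to it. A *v-structure* is a path $x\to z\leftarrow y$ with $x,y$ non-adjacent. Let $C$ contain neither end of a path. The path is *open* given $C$ if every collider is in $C$ or has a descendant in $C$, and no other node of the path is in $C$ [Pearl, 1988]. Otherwise it is *closed*. We need two standard facts.

**Fact 1** *Suppose that a path is open given $C$, and that neither its ends nor any node of $C$ is a descendant of $t$. Then the path uses no arc out of $t$.*

Otherwise, follow the path from that arc for as long as the arcs point forward. Every node reached is a descendant of $t$, so we stop at a collider rather than an end. Neither this collider nor any of its descendants is in $C$.

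**Fact 2** *Suppose that $C+x$ contains all parents of $t$, but neither $t$ nor a descendant of $t$, where $x\notin C$. Then every path from $x$ to $t$, other than an arc $x\to t$, is closed given $C$.*

By Fact 1, any other open path would enter $t$ from a parent in $C$, which is a non-collider. In particular, the parents of the later of two non-adjacent nodes close all paths between them.

Write $I(x;y\mid C)$ for conditional mutual information. A distribution is *faithful* to $D$ if its conditional independences are exactly the d-separations of $D$. Thus

$$I(x;y\mid C)>0 \iff \text{some path between $x$ and $y$ is open given $C$.}\tag{1}$$

For distinct nodes $a,t,v$ outside $C$, we have

$$\begin{aligned} I(a;t\mid C+v)-I(a;t\mid C)&=I(a;v\mid C+t)-I(a;v\mid C)\\ &=I(t;v\mid C+a)-I(t;v\mid C).\end{aligned}\tag{2}$$

The first equality comes from expanding $I(a;\{t,v\}\mid C)$ by the chain rule in both orders. The second follows by exchanging $a$ and $t$. This is the symmetry of interaction information [McGill, 1954].

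As in the original theorem, the variables take finitely many values, all are observed, and the tests are reliable. Formally, the tests are *exact*: each returns the true value of $I(x;y\mid C)$, and the algorithm's threshold distinguishes zero from positive values.

## 3 The Construction Algorithm

### 3.1 The Algorithm

The following algorithm is that of [Cheng *et al.*, 1997]. It maintains a graph $G$.

**Phase I: (Drafting)** List the pairs with $I(x;y)>0$ in decreasing order of this value. Starting with no edges, join each listed pair unless this would create a cycle.

**Phase II: (Thickening)** Join each remaining listed pair unless procedure A separates it.

**Phase III: (Thinning)** For each edge whose ends are also joined by another path in $G$, remove the edge, and restore it unless A separates its ends. Make a second such pass with procedure B. Then orient the edges.

The procedures act on a pair $x,y$ not adjacent in $G$. They consider only interior nodes of paths from $x$ to $y$ in $G$. Among these nodes, let $N_x$ consist of the neighbors of $x$, and let $N_x^+$ consist of $N_x$ and its neighbors. Define $N_y$ and $N_y^+$ likewise. To *test* $C$ is to compute $I(x;y\mid C)$. A and B stop and report "separated" when a test returns zero, and never report it otherwise.

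**Procedure A** (`try_to_separate_A`). Start with $C$ equal to the smaller of $N_x,N_y$, and test it. While $|C|>1$, test every $C-v$ and move to a set of least value, stopping if that value exceeds the current one. If this fails, try the other starting set.

**Procedure B** (`try_to_separate_B`). Start with $C$ equal to the smaller of $N_x^+,N_y^+$. Test $C$ and then every $C-v$. Mark $v$ if $I(x;y\mid C-v)\le I(x;y\mid C)+e$, where $e\ge0$ is a tolerance. Delete the marked nodes and repeat, failing if no node was marked.

**Orientation** (`orient_edges`). Run B on each non-adjacent pair $x,y$ with a common neighbor. Set $x\to v\leftarrow y$ for each marked node $v$, including one whose removal ends the run with a zero test. Then apply the following rules to unoriented edges until neither applies.

- **R1.** If $x\to y$ and $x,z$ are non-adjacent, orient $y-z$ as $y\to z$.
- **R2.** If there is a directed path from $x$ to $y$, orient $x-y$ as $x\to y$.

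### 3.2 Correctness

Let $\mathrm{Open}_{xy}(C)$ be the set of paths between $x$ and $y$ in $D$ that are open given $C$.

**Definition 1** A distribution faithful to $D$ is *normal* if, for every two nodes $x,y$ joined by at least two paths,

$$\mathrm{Open}_{xy}(C)\subsetneq \mathrm{Open}_{xy}(C')\quad\Longrightarrow\quad I(x;y\mid C)<I(x;y\mid C').\tag{3}$$

It is *weakly normal* if this holds with $\le$ in place of $<$.

The original definition is given in words. The proof of Lemma 2 in [Cheng *et al.*, 1997] uses it in the strict form (3), but we cover both readings. Note that the weak inequality holds automatically for nodes joined by only one path. There a proper inclusion forces $\mathrm{Open}_{xy}(C)=\emptyset$, so $I(x;y\mid C)=0$.

**Theorem** *Suppose that the distribution is faithful to $D$ and is normal, or only weakly normal, and that the tests are exact. Then the algorithm returns the skeleton of $D$, orients every v-structure, and orients no edge contrary to $D$. It uses $O(N^4)$ tests.*

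For the next two lemmas, assume weak normality and fix an arc $a\to t$. Let $W$ be the set of nodes, other than $a$ and $t$, that are not descendants of $t$. Put

$$g(C)=I(a;t\mid C).$$

**Lemma 1** *Let $C\subseteq W$ and $v\in W\setminus C$. If some path from $v$ to $t$ avoids $a$ and is open given $C$, then $g(C)\le g(C+v)$.*

Proof: By Fact 1, the path ends with an arc into $t$. Extending it by $t\leftarrow a$ gives a path from $v$ to $a$ that is closed given $C$ and open given $C+t$. Adding $t$ to $C$ closes no open path from $v$ to $a$, since by Fact 1 none has $t$ as a non-collider. Hence $I(a;v\mid C)\le I(a;v\mid C+t)$. Now apply (2). Q.E.D.

**Lemma 2** *Suppose that some path from $a$ to $t$, other than the arc, is open given a set $L$. Then $g(C)\le g(L)$ for every $C\subseteq W$. The inequality is strict if the distribution is normal.*

Proof: Let $P$ be the set of parents of $t$ other than $a$. Add the missing members of $P$ to $C$ one at a time. A single arc is always open, so Lemma 1 gives $g(C)\le g(C\cup P)$. By Fact 2, the arc $a\to t$ is the only open path from $a$ to $t$ given $C\cup P$. Given $L$, the arc and a second path are open. Definition 1 gives $g(C\cup P)\le g(L)$, strictly in the normal case. Q.E.D.

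**Proposition 1** *If a distribution is faithful to $D$ and normal, then the skeleton of $D$ has no cycle.*

Proof: Suppose there is a cycle, and let $t$ be its last node in the topological order. The cycle consists of an arc $a\to t$ and another path from $a$ to $t$. Let $K$ be the set of colliders of that path. Then $K\subseteq W$, and the path is open given $K$. Lemma 2 with $C=L=K$ gives $g(K)<g(K)$. Q.E.D.

From here on we use only faithfulness, exact tests and the following property.

> **(U)** Any two non-adjacent nodes of $D$ are joined by at most one path.

Proposition 1 gives (U) for normal distributions. Proposition 4 in Section 4 gives it for weakly normal ones.

**Proposition 2** *Given faithfulness, exact tests and (U), the graph $G$ contains the skeleton of $D$ after Phase II and equals it after Phase III.*

Proof: By (1), no test on two nodes adjacent in $D$ returns zero. Every true edge is therefore listed, is present after Phase II, and is restored whenever it is removed.

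Suppose that a false edge $x-y$ survives until the pass with B. The pair was listed, so $I(x;y)>0$, and $D$ has a path from $x$ to $y$ without colliders. By (U), this is their only path in $D$. It lies in $G$, so B is called, and each of $N_x,N_y$ contains one of its interior nodes. The first test of B therefore returns zero, and the edge is deleted. Q.E.D.

**Proposition 3** *Given faithfulness, exact tests and (U), every v-structure is oriented, and every orientation agrees with $D$.*

Proof: Let $x,y$ be non-adjacent with a common neighbor $z$. By Proposition 2 and (U), their only path in $G$ is $x-z-y$, so the starting set is $\{z\}$. If $z$ is a non-collider, the first test returns zero and nothing is marked. If it is a collider, then $I(x;y\mid z)>0=I(x;y)$, so $z$ is marked. Thus exactly the v-structures are oriented before the rules are applied.

Each rule preserves agreement with $D$. In R1, the opposite direction would form a v-structure, which would already have been oriented. In R2, it would form a directed cycle. Q.E.D.

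### 3.3 Complexity Analysis

Phase I makes $\binom N2$ tests. Afterwards each pair is passed to a procedure at most four times. A procedure tries at most two starting sets. Each round makes at most $N$ tests and either shrinks the set or ends the attempt. A call therefore costs $O(N^2)$ tests, and the total is $O(N^4)$.

This completes the proof of the theorem for normal distributions.

## 4 Results on Weakly Normal Models

A cycle becomes possible when equality is allowed in (3). Take independent fair bits $U,A,B$ and form three variables $(U,A)$, $(U,B)$ and $(U,A\oplus B)$. Any two share one bit of information, whether or not the third is given. This distribution is faithful to a triangle and weakly normal. The next proposition shows that cycles occur only in complete components.

**Proposition 4** *If a distribution is faithful to $D$ and weakly normal, then every connected component of the skeleton is a tree or a complete graph. In particular, (U) holds.*

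Proof: Take a component with a cycle, and let $t$ be the last node lying on any of its cycles. Let $a\to t$ be any arc into $t$ that lies on a cycle. Let $\rho$ be the rest of that cycle and $K$ the set of colliders of $\rho$. Define $W$ and $g$ as before. The interior nodes of $\rho$ lie in $W$. We first observe that

$$\text{every $C$ with $K\subseteq C\subseteq W$ maximizes $g$ over the subsets of $W$.}\tag{4}$$

To see this, remove from $C$ the non-colliders of $\rho$. The path $\rho$ is then open, so the remaining set is a maximizer by Lemma 2. Put the removed nodes back in their order along $\rho$ from $a$ to $t$. Just before $v$ is put back, the part of $\rho$ from $v$ to $t$ is open. By Lemma 1, $g$ does not decrease, which proves (4).

We now apply (2) three times to show that $a$ and $t$ have the same neighbors apart from each other.

1. *The node $t$ has no child.* An arc $t\to v$ would lie on no cycle, by the choice of $t$, so every path from $a$ to $v$ would use it. Hence $I(a;v\mid K+t)=0$, whereas $a\to t\to v$ is open given $K$. By (2), $g(K+v)<g(K)$. But $\rho$ is open given $K+v$, contradicting Lemma 2. Thus $W$ contains all nodes except $a$ and $t$.

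2. *Every neighbor $v\ne t$ of $a$ is adjacent to $t$.* Otherwise, put $C=W-v$. Fact 2 gives $I(t;v\mid C+a)=0$, whereas $v-a\to t$ is open given $C$. By (2), $g(W)<g(C)$, contradicting (4).

3. *Every parent $v\ne a$ of $t$ is adjacent to $a$.* By steps 1 and 2, the node $w$ following $a$ on $\rho$ is a parent of $t$. We may therefore replace $\rho$ by $a-w\to t$, which has no collider. Then (4) says that $g$ is constant on the subsets of $W$. If $a,v$ were non-adjacent, Fact 2 would give $S\subseteq W-v$ with $I(a;v\mid S)=0$. But $a\to t\leftarrow v$ is open given $S+t$, so (2) gives $g(S+v)>g(S)$, a contradiction.

Every other neighbor of $t$ is now a parent lying on a triangle with $a$ and $t$, so the same argument applies to it in place of $a$. Hence $t$ and its neighbors form a complete graph that no edge leaves. This graph is the whole component. Q.E.D.

Propositions 2 and 3 and Section 3.3 now give the theorem for weakly normal distributions.

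## 5 Discussion

The proof in [Cheng *et al.*, 1997] must control which paths are open throughout procedure B. Its Lemma 2 treats the deletion of one node, although B may delete several at once. The present proof avoids this issue. During thinning it needs only the first test of B, and during orientation the condition-set has one node. It also shows that, under the assumptions of the theorem, the calls to A and B that add or remove edges could stop after one test. The resulting algorithm would be correct with $O(N^2)$ tests.

Monotone DAG-faithfulness [Cheng *et al.*, 2002; Chickering and Meek, 2006] requires $I(x;y\mid C)\le I(x;y\mid C')$ whenever $\mathrm{Open}_{xy}(C)\subseteq\mathrm{Open}_{xy}(C')$. This applies to all pairs and includes equal sets of paths. It implies weak normality, so our theorem covers it. The converse fails. In a faithful chain $x\to y\to z$, equation (2) gives $I(x;y\mid z)<I(x;y)$, although the open paths are the same. Yet every faithful model whose skeleton is a forest is normal, because no pair is joined by two paths. The argument above avoids comparing equal sets of paths, which is why it applies under the original assumption. To our knowledge, Propositions 1 and 4 are new.

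Finally, these propositions show that the original theorem has a narrow scope, as Chickering and Meek found for its monotone version. The ALARM network used in the original experiments is connected and has 37 nodes and 46 arcs. It is neither a tree nor complete, so no distribution faithful to it is even weakly normal. The algorithm's good performance on that network is therefore not explained by the theorem.
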